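\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\B{{\mathcal B}}
\def\S{{\mathcal S}}
\def\M{{\mathcal M}}
\def\W{{\mathcal W}}
\def\Ri{{\mathcal R}}
\def\HR{\mathrm{HR}}
\def\E{\mathbb{E}}

\begin{document}

\title{On dominating all recursive McCormick relaxations over an arbitrary box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recursive McCormick relaxation depends on the order in which the variables are multiplied. For binary problems of fixed degree, Khajavirad showed that this choice can be avoided, because one tractable linear program implies all such relaxations. We determine the cost of avoiding it for every box and every degree $r$. The cost is governed by a parameter $\kappa$ that counts the intervals of the box that are nearly symmetric about zero. At inverse-polynomial accuracy, a problem with $d$ variables and terms needs a linear program of size at most $d^2\,2^{O(\min\{r,(\kappa+1)\log^2 r\})}$, and size $2^{\Omega(\min\{r,\kappa\})}$ is necessary in the worst case. Over $[l,u]^n$ with $lu\ge0$, size $d^2r^{O(\log r)}$ suffices with no error at all. Over $[-1,1]^n$, exponential size is unavoidable.
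\end{abstract}

\section{Multilinear optimization over a box}

Let $G=(V,E)$ be a hypergraph whose edges have between $2$ and $r$ nodes, and let $\bar E$ consist of its edges and its singletons. Put $d=|\bar E|$ and $x_S=\prod_{v\in S}x_v$. We study the problem
\begin{equation}\label{MP}\tag{MP}
\begin{split}
\max\quad & \sum_{p\in\bar E} f^0_p\,x_p\\
\text{s.t.}\quad & \sum_{p\in\bar E} f^j_p\,x_p\le b_j,\quad \forall j\in\{1,\dots,m\}\\
& x\in\B:=\prod_{v\in V}[l_v,u_v],
\end{split}
\end{equation}
where $l_v<u_v$. Its nonconvexity is contained in the \emph{multilinear set}
$$\S_G=\{(x_p)_{p\in\bar E}:\ x\in\B\}.$$
By multilinearity, the convex hull of $\S_G$ is generated by the vertices of $\B$. Hence everything below also applies to variables restricted to $\{l_v,u_v\}$, such as binary or spin variables. A \emph{linear programming (LP) relaxation of size $s$} is a set that contains $\S_G$ and is the projection of a polyhedron defined by $s$ inequalities and any number of equations. It may depend on $G$ and $\B$, but not on the coefficients in~\eqref{MP}.

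Dividing each variable by its bound of larger absolute value rescales the monomials and the relaxations considered below. We therefore assume that
$$u_v=1,\qquad -1\le l_v<1,\qquad\forall v\in V,$$
and we measure errors on this scale. For nonempty $S$, the range of $x_S$ over $\B$ is then an interval $[l_S,1]$ with $l_S\ge-1$.

\subsection{Recursive McCormick relaxations}

For disjoint nonempty sets $A,B$, let $\M_{A,B}$ be the convex hull of the points $(y_A,y_B,y_Ay_B)$ with $y_A\in[l_A,1]$ and $y_B\in[l_B,1]$. For such $y_A,y_B$, the point $(y_A,y_B,y)$ lies in $\M_{A,B}$ exactly when $L\le y\le U$, where~\cite{mcc}
\begin{equation}\label{mc}
\begin{split}
L&=\max\{y_A+y_B-1,\ \ l_By_A+l_Ay_B-l_Al_B\},\\
U&=\min\{y_A+l_Ay_B-l_A,\ \ l_By_A+y_B-l_B\}.
\end{split}
\end{equation}
A \emph{recursive sequence} is a family $\Ri\supseteq\bar E$ of nonempty subsets of members of $\bar E$, together with a partition of each $S\in\Ri$ with $|S|\ge2$ into two members $A,B$ of $\Ri$. Its \emph{recursive McCormick relaxation} (RMC) has variables $y_S\in[l_S,1]$, $S\in\Ri$, and the constraint $(y_A,y_B,y_S)\in\M_{A,B}$ for each of these partitions.

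We say that a relaxation $Q$ \emph{implies all RMCs up to $\epsilon$} if, for every $z\in Q$, every RMC has a feasible point $y$ with $|y_p-z_p|\le\epsilon$ for all $p\in\bar E$. For $\epsilon=0$ we say that $Q$ \emph{implies all RMCs}. In that case $Q$ gives a bound for~\eqref{MP} at least as good as that of the best recursive sequence. For $\epsilon>0$ and $m=0$, it loses at most $\epsilon\|f^0\|_1$.

\paragraph{The unit cube.} Raghunathan, Cardonha, Bergman and Nohra~\cite{ragh} search for good recursive sequences by mixed-integer programming. Khajavirad~\cite{kh} proved that, over the unit cube, all RMCs are implied by the extended flower relaxation, over which one can optimize in polynomial time when $r$ is fixed. Schutte and Walter~\cite{sw} simplified the proof and showed that this relaxation equals the intersection of all RMCs. These results use zero lower bounds, a property that can be lost after one spatial branching step. Translating the box back to the unit cube turns one monomial into as many as $2^r$ monomials, and does not preserve the RMCs.

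\paragraph{General boxes.} For a single monomial, every RMC gives the convex hull if all lower bounds are zero~\cite{rs} or all intervals are symmetric about zero~\cite{lnl}. Otherwise the sequence can matter even for one term. Speakman and Lee~\cite{sl} compare the three choices for a trilinear term over a nonnegative box.

\begin{example}\label{ex1}
Consider $x_1x_2x_3$ over $[1,2]^3$, before rescaling, at the point $(\frac74,\frac74,\frac54)$. Multiplying $x_1$ and $x_2$ first gives $y_{12}\ge3$ and the lower bound $\frac{13}{4}$ on the product. Multiplying $x_1$ and $x_3$ first gives $y_{13}\ge2$ and the lower bound $3$.
\end{example}

One relaxation is known to imply all RMCs over every box. It uses the Reformulation Linearization Technique (RLT)~\cite{sa} to describe the convex hull of $(x_S)_{S\subseteq p}$ for each $p\in\bar E$, and it has size at most $2^rd$. Over the unit cube it is the complete edge relaxation of Del Pia and Khajavirad~\cite{cer}. To our knowledge, no general construction of size subexponential in $r$ was known for boxes with nonzero bounds, and no lower bound was known for any box.

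\subsection{The symmetry index of a box}

The \emph{symmetry index} $\kappa$ of $\B$ is the largest integer $k\ge1$ such that at least $k$ nodes satisfy $l_v<-1+1/k$. If there is no such $k$, we set $\kappa=0$. Thus $\kappa=0$ exactly when no variable changes sign. After rescaling, $[-1,2]^n$ has $\kappa=1$, while $[-1,1]^n$ has $\kappa=n$.

We show that this index determines the cost of implying all RMCs, up to logarithmic factors in the exponent.
\begin{itemize}
\item Over $[l,u]^V$ with $lu\ge0$, an explicit LP of size $d^2r^{O(\log r)}$ implies all RMCs. Over an arbitrary box, size $d^2r^{O((\kappa+1)\log(r/\epsilon))}$ suffices up to $\epsilon$ (Theorem~\ref{upper}).
\item Over every box, some hypergraph requires size $2^{\Omega(\min\{r,\kappa\})}$, even up to $\epsilon=1/r$ (Theorem~\ref{lower} and Corollary~\ref{cor}). In particular, for spin variables the exponential size of the RLT cannot be avoided.
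\item The first statement is specific to McCormick relaxations. Two standard ways of strengthening the recursion raise the cost to $2^{\Omega(r)}$ on boxes with $\kappa=0$ (Proposition~\ref{strong}).
\end{itemize}

The difficulty in the upper bound is that an RMC may introduce a variable for any of the $2^r$ subsets of an edge. Our LP has no variable for most of these subsets. We show that each of its points nevertheless determines an interval of values for every subset, and that any RMC can be solved within these intervals.

We use several ideas from elsewhere. The descent through a binary tree in Claim~\ref{select} is a fractional form of the standard binary search protocol for the Karchmer--Wigderson game~\cite{kw} of a threshold function. Protocols for such games were used to build small relaxations for knapsack cover inequalities in~\cite{bfhs}. The cells of our LP are combined by disjunctive programming~\cite{balas}. The lower bounds are reductions from the results in~\cite{roth,bp,kaw}.

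\subsection{The history relaxation}

Fix a tolerance $\tau\in[0,1)$, with $\tau>0$ unless $\kappa=0$. For $p\in\bar E$, let $p^+=\{v\in p:l_v>0\}$ and $p^-=p\setminus p^+$. We partition the vertex set $\prod_{v\in p}\{l_v,1\}$ into \emph{cells}. Given a vertex $x$, scan $p^-$ in a fixed order, and stop as soon as the product of the scanned coordinates has absolute value at most $\tau$.

\paragraph{Truncated cells.} If the scan stops, the cell $c$ of $x$ consists of all vertices that agree with $x$ on the scanned coordinates. Set $\zeta_c=0$. A probability distribution on $c$ is summarized by the vector $\omega$ of the probabilities of the events $x_v=l_v$, $v\in p$. These vectors form a face $P_c$ of $[0,1]^p$.

\paragraph{Level cells.} If the scan does not stop, the cell $c$ of $x$ consists of all vertices that agree with $x$ on $p^-$ and have the same value of $x_{p^+}$. Let $\zeta_c$ be the common value of $x_p$ on $c$. Split $p^+$ into two nearly equal parts, and continue down to singletons. We call the sets in the resulting binary tree \emph{blocks}. The \emph{history} $h_D$ of a block $D$ is the list of the values $x_{D'}$ over all blocks $D'\supseteq D$. If $D$ has children $D_0,D_1$, then $x_D=x_{D_0}x_{D_1}>0$. Hence
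\begin{equation}\label{sib}
\text{$h_{D_0}$ and $h_{D_1}$ determine each other, and each of them determines $h_D$.}
\end{equation}
A probability distribution on $c$ is summarized by $\omega=(\omega_D)$, where $\omega_D$ is the distribution of $h_D$. Let $P_c$ be the polytope of all such summaries. If $p^+=\emptyset$, then $P_c$ is a point.

\medskip
For both kinds of cell, the probability of $x_v=l_v$ is an affine function $t^c_v(\omega)$ on $P_c$. Let $C_p$ be the set of cells of $p$.

The \emph{history relaxation} $\HR_\tau$ is the set of $z\in\mathbb R^{\bar E}$ for which the following system is feasible. For each $p\in\bar E$ and $c\in C_p$, there are a weight $\lambda_c\ge0$ and a point $\omega_c\in P_c$, with
\begin{equation}\label{h1}
\sum_{c\in C_p}\lambda_c=1,\qquad \Big|z_p-\sum_{c\in C_p}\lambda_c\zeta_c\Big|\le\tau .
\end{equation}
For each ordered pair $p\ne p'$ in $\bar E$ and all $c\in C_p$, $c'\in C_{p'}$, there are a weight $\lambda_{cc'}=\lambda_{c'c}\ge0$ and a point $\omega_{cc'}\in P_c$, with
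\begin{align}
&\sum_{c'\in C_{p'}}\lambda_{cc'}=\lambda_c,\qquad \sum_{c'\in C_{p'}}\lambda_{cc'}\,\omega_{cc'}=\lambda_c\,\omega_c,\label{h2}\\
&\lambda_{cc'}\,t^c_v(\omega_{cc'})=\lambda_{c'c}\,t^{c'}_v(\omega_{c'c}),\qquad\forall v\in p\cap p'.\label{h3}
\end{align}

\begin{proposition}\label{size}
Suppose that each $x_{p^+}$, $p\in\bar E$, takes at most $N$ values at the vertices of $\B$. Let $K=1$ if $\tau=0$, and let $K=\kappa+\lceil(\kappa+1)\ln(1/\tau)\rceil$ otherwise. Then $\HR_\tau$ is an LP relaxation of size
$$O\big(d^2\,(r+1)^{2K+1}\,N^{\lceil\log_2r\rceil+2}\big).$$
\end{proposition}

\begin{proof}
The system becomes linear when the products $\lambda_c\omega_c$ and $\lambda_{cc'}\omega_{cc'}$ are taken as variables and the descriptions of the polytopes $P_c$ are homogenized. Given a vertex $x$ of $\B$, put weight one on the cells and pairs of cells that contain it, and use the summaries of the point mass at $x$. This shows that $(x_p)_{p\in\bar E}\in\HR_\tau$. By convexity, $\S_G\subseteq\HR_\tau$.

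The outcome of a scan is determined by the set of scanned nodes that are at their lower bound. This set has at most $K$ elements. Indeed, if $\tau=0$, then $l_v=0$ on $p^-$. If $\tau>0$, then all but at most $\kappa$ nodes of $p^-$ satisfy $|l_v|\le1-1/(\kappa+1)$. Hence $|C_p|\le(r+1)^KN$.

Next let $c$ be a level cell with $p^+\neq\emptyset$. Every value of $x_D$ is also a value of $x_{p^+}$ over the whole box, and the history of the root is constant on $c$. So each of the fewer than $2r$ blocks has at most $N^{\lceil\log_2r\rceil}$ histories on $c$. We claim that $P_c$ is described by two conditions:
\begin{itemize}
\item each $\omega_D$ is a probability distribution on the histories of $D$ that occur on $c$;
\item for each block $D$ with children $D_0,D_1$, the distributions $\omega_{D_1}$ and $\omega_D$ are the images of $\omega_{D_0}$ under the maps in~\eqref{sib}.
\end{itemize}
These conditions are clearly necessary. Conversely, if they hold, sample histories from the root downwards. Given $h_D$, draw $h_{D_0}$ from $\omega_{D_0}$ conditioned on extending $h_D$, and let $h_{D_1}$ be the history that it determines. By induction, each $h_D$ has distribution $\omega_D$. The sampled values of the blocks multiply correctly along the tree, and the value at a leaf $v$ is $l_v$ or $1$. So the sample consists of the histories of a vertex in $c$, which proves the claim.

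Thus every $P_c$ is described by at most $2rN^{\lceil\log_2r\rceil}$ inequalities. The system uses at most $(d(r+1)^KN)^2$ copies of these descriptions.
\end{proof}

The possible values of all blocks can be listed from the leaves upwards. For rational data, the LP can therefore be written down in time polynomial in the above bound and in the length of the input.

\section{A theoretical comparison of relaxations}

We first show that the history relaxation implies all RMCs. We then prove that its exponential dependence on $\kappa$ is shared by every LP with this property.

\subsection{Recursive McCormick relaxations versus the history relaxation}

Let $p\in\bar E$. Consider nonempty compact intervals $I_S\subseteq[l_S,1]$, one for each nonempty $S\subseteq p$. We call this system \emph{consistent} if, for all disjoint nonempty $A,B\subseteq p$ and \emph{all} $y_A\in I_A$, $y_B\in I_B$, some $y\in I_{A\cup B}$ satisfies $(y_A,y_B,y)\in\M_{A,B}$. For $t\in[0,1]$, define
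$$g_v(t)=l_v^{\,t}\ \text{ if } l_v>0,\qquad g_v(t)=1-t(1-l_v)\ \text{ otherwise.}$$
In both cases $g_v$ maps $[0,1]$ into $[l_v,1]$, with $g_v(0)=1$ and $g_v(1)=l_v$. The next proposition is the core of the upper bound.

\begin{proposition}\label{core}
For every cell $c$ of $p$, there are consistent systems $I^c_S(\omega)$, $\omega\in P_c$, such that:
\begin{itemize}
\item[(a)] for each $S$, the set $\{(\omega,y):\omega\in P_c,\ y\in I^c_S(\omega)\}$ is convex;
\item[(b)] $I^c_S(\omega)$ contains $\prod_{v\in S}g_v(t^c_v(\omega))$;
\item[(c)] $I^c_p(\omega)\subseteq[\zeta_c-\tau,\zeta_c+\tau]$.
\end{itemize}
\end{proposition}

\begin{proof}
If $c$ is truncated, let $I^c_S(\omega)$ be the range of $x_S$ over the convex hull of $c$. This convex hull is a box, so the system is consistent with $y=y_Ay_B$. Properties (a)--(c) are immediate.

Now let $c$ be a level cell and put $q=p^+$. We first construct intervals $J_S$ for the nonempty sets $S\subseteq q$, assuming $q\ne\emptyset$. For $v\in q$, set
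$$a_v=-\ln l_v>0,\qquad w_v=-\ln x_v\in\{0,a_v\}.$$
We write $W(S)=\sum_{v\in S}W_v$ for any vector $W$, and $s_+=\max\{s,0\}$. Let $a^S$ be the vector equal to $a$ on $S$ and to zero elsewhere. The total $k=w(q)$ is constant on $c$.

Call a map $W:c\to\mathbb R^q$ \emph{adapted} if, for every block $D$, the sum $W(D)$ is a function of $h_D$. Adapted maps form a vector space that contains $w$ and all constant vectors. For each of them, $W(q)$ is constant. Inequalities between maps are understood coordinatewise and at every point of $c$.

\begin{claim}\label{select}
If $Y$ is adapted and $0\le\theta\le Y(q)$, then there is an adapted $Z$ with $0\le Z\le Y_+$ and $Z(q)=\theta$.
\end{claim}

We define the block sums of $Z$ from the root downwards, maintaining $0\le Z(D)\le Y(D)_+$. Set $Z(q)=\theta$. If $D$ has children $D_0,D_1$, set
$$Z(D_0)=\min\{Z(D),\,Y(D_0)_+\},\qquad Z(D_1)=Z(D)-Z(D_0).$$
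The invariant is preserved because $Y(D)_+\le Y(D_0)_++Y(D_1)_+$. By~\eqref{sib}, $Z(D_i)$ is a function of $h_{D_i}$. The values at the leaves define $Z$ and prove the claim.

\medskip
Fix $\omega\in P_c$, and let $\E$ denote expectation under any distribution on $c$ with summary $\omega$. Put $\mu_v=\E w_v=a_vt^c_v(\omega)$. For $S\subseteq q$ and $0\le\alpha\le a(S)$, let $\W(S,\alpha)$ be the set of adapted $W$ with $0\le W\le a^S$ and $W(q)=\alpha$. This set contains a constant vector and does not depend on $\omega$. For $\alpha,\beta\in[0,a(S)]$, define
$$\xi_S(\alpha)=\inf_{W\in\W(S,\alpha)}\E\sum_{v\in S}(w_v-W_v)_+,\qquad
\eta_S(\beta)=\inf_{W\in\W(S,\,a(S)-\beta)}\E\sum_{v\in S}(W_v-w_v)_+ .$$
Extend both functions by zero to arguments larger than $a(S)$. The function $\xi_S(\alpha)$ is an upper estimate of $\E(w(S)-\alpha)_+$, a quantity that $\omega$ need not determine.

Each summand above is a function of $h_{\{v\}}$, so its expectation is linear in $\omega$. Hence $\xi_S(\alpha)$ is a well-defined \emph{concave} function of $\omega$. It is also convex in $\alpha$ on $[0,a(S)]$, and thus integrable. On this interval, the definitions give
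\begin{equation}\label{basic}
(\mu(S)-\alpha)_+\le\xi_S(\alpha)\le\mu(S),\qquad \eta_S(a(S)-\alpha)=\xi_S(\alpha)+\alpha-\mu(S).
\end{equation}

\begin{claim}\label{super}
If $S$ is the disjoint union of $A$ and $B$, then $\xi_S\ge\xi_A+\xi_B$ and $\eta_S\ge\eta_A+\eta_B$ on $[0,\infty)$.
\end{claim}

All terms vanish at arguments larger than $a(S)$. So let $\alpha\le a(S)$ and $W\in\W(S,\alpha)$. We show that
\begin{equation}\label{part}
\xi_A(\alpha)\le\E\sum_{v\in A}(w_v-W_v)_+ .
\end{equation}
This is trivial if $\alpha>a(A)$. Otherwise, apply Claim~\ref{select} to $Y=a^A-W$ and $\theta=Y(q)=a(A)-\alpha$. The resulting $Z$ vanishes outside $A$, and $0\le Z\le a^A-W$ on $A$. So $W'=a^A-Z$ belongs to $\W(A,\alpha)$ and satisfies $W'\ge W$ on $A$. This gives~\eqref{part}. Adding the same inequality for $B$ and taking the infimum over $W$ proves the assertion for $\xi$.

Similarly, let $\beta\le a(S)$ and $W\in\W(S,a(S)-\beta)$. If $\beta\le a(A)$, apply Claim~\ref{select} to $Y=W-a^B$ and $\theta=Y(q)=a(A)-\beta$. Here $Y_+$ equals $W$ on $A$ and zero elsewhere. So the resulting $Z$ belongs to $\W(A,a(A)-\beta)$ and satisfies $Z\le W$. Therefore $\eta_A(\beta)\le\E\sum_{v\in A}(W_v-w_v)_+$, which is also true if $\beta>a(A)$. Adding the same inequality for $B$ and taking the infimum completes the proof of the claim.

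\begin{claim}\label{root}
For $0\le\alpha\le a(q)$, we have $\xi_q(\alpha)=(k-\alpha)_+$.
\end{claim}

The lower bound is in~\eqref{basic}. If $\alpha\le k$, Claim~\ref{select} with $Y=w$ gives $W\in\W(q,\alpha)$ with $W\le w$, and this $W$ has value $k-\alpha$. If $\alpha>k$, Claim~\ref{select} with $Y=a-w$ and $\theta=\alpha-k$ gives $Z$ such that $w+Z\in\W(q,\alpha)$, and this map has value zero. The claim follows.

\medskip
We now define $J_S=[\check y_S,\hat y_S]$, where
\begin{equation}\label{hat1}
\check y_S=\exp(-\mu(S)),\qquad \hat y_S=1-\mu(S)+\int_0^\infty\exp(-\alpha)\,\xi_S(\alpha)\,d\alpha .
\end{equation}
For $s\ge0$, Taylor's formula reads $\exp(-s)=1-s+\int_0^\infty\exp(-\alpha)(s-\alpha)_+\,d\alpha$. Together with~\eqref{basic} and $l_S=\exp(-a(S))$, it yields
$$l_S\le\check y_S\le\hat y_S\le1 .$$
By Claim~\ref{root}, $J_q=\{\exp(-k)\}$. As functions of $\omega$, $\check y_S$ is convex and $\hat y_S$ is concave. Moreover, $\check y_S=\prod_{v\in S}g_v(t^c_v(\omega))$.

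To prove consistency we need a second expression for $\hat y_S$. We have
$$\int_0^{a(S)}\exp(-\alpha)(\alpha-\mu(S))\,d\alpha=1-\mu(S)-l_S\big(1+a(S)-\mu(S)\big).$$
The identity in~\eqref{basic} and the substitution $\beta=a(S)-\alpha$ then give
\begin{equation}\label{hat2}
\frac{\hat y_S}{l_S}=1+a(S)-\mu(S)+\int_0^\infty\exp(\beta)\,\eta_S(\beta)\,d\beta .
\end{equation}
Let $S$ be the disjoint union of nonempty sets $A$ and $B$. Claim~\ref{super}, applied to~\eqref{hat1} and~\eqref{hat2}, shows that
$$\hat y_S\ge\hat y_A+\hat y_B-1,\qquad \frac{\hat y_S}{l_S}\ge\frac{\hat y_A}{l_A}+\frac{\hat y_B}{l_B}-1 .$$
Since $l_S=l_Al_B$, these are the two lower McCormick inequalities. Their right-hand sides increase with $\hat y_A$ and $\hat y_B$. So for all $y_A\in J_A$ and $y_B\in J_B$, the numbers in~\eqref{mc} satisfy
$$L\le\hat y_S,\qquad U\ge y_Ay_B\ge\check y_A\check y_B=\check y_S .$$
Hence $[L,U]$ meets $J_S$, and the system $J$ is consistent.

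Finally, put $J_\emptyset=\{1\}$. For $S\subseteq p$, let $\gamma_S$ be the constant value of $x_{S\cap p^-}$ on $c$, and set
$$I^c_S(\omega)=\gamma_S\,J_{S\cap q}.$$
Every number in this interval is a value of $x_S$ on $\B$, and (a)--(c) follow from the properties of $J$. If $A\cap q$ or $B\cap q$ is empty, consistency holds with $y=y_Ay_B$. Otherwise it follows from the consistency of $J$, because multiplying the three coordinates by $\gamma_A$, $\gamma_B$ and $\gamma_A\gamma_B$ maps $\M_{A\cap q,B\cap q}$ into $\M_{A,B}$.
\end{proof}

Different edges may assign different intervals to the same subset. Constraints~\eqref{h2} and~\eqref{h3} ensure that these intervals intersect.

\begin{proposition}\label{glue}
The relaxation $\HR_\tau$ implies all RMCs up to $2\tau$.
\end{proposition}

\begin{proof}
Let $z\in\HR_\tau$, and fix a solution of~\eqref{h1}--\eqref{h3}. For $p\in\bar E$ and nonempty $S\subseteq p$, define the Minkowski combination
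$$I^p_S=\sum_{c\in C_p}\lambda_c\,I^c_S(\omega_c).$$
Since the sets $\M_{A,B}$ are convex, $I^p$ is a consistent system. By~(c) and~\eqref{h1}, every point of $I^p_p$ is within $2\tau$ of $z_p$.

Suppose that $S\subseteq p\cap p'$ with $p\ne p'$. By~(a) and~\eqref{h2}, $I^p_S$ contains $\sum_{c,c'}\lambda_{cc'}I^c_S(\omega_{cc'})$. By~(b), it therefore contains the number
$$\sum_{c\in C_p}\sum_{c'\in C_{p'}}\lambda_{cc'}\prod_{v\in S}g_v\big(t^c_v(\omega_{cc'})\big).$$
By~\eqref{h3}, this number does not change when $p$ and $p'$ are exchanged. Thus $I^p_S\cap I^{p'}_S\ne\emptyset$. Finitely many intervals that meet pairwise have a common point, so $I_S:=\bigcap_{p\supseteq S}I^p_S$ is nonempty.

Now take any recursive sequence $\Ri$. We choose $y_S\in I_S$, $S\in\Ri$, in order of increasing cardinality. For singletons the choice is arbitrary. Suppose that $S$ has the partition $\{A,B\}$ and that $y_A,y_B$ have been chosen. For every $p\supseteq S$ we have $y_A\in I^p_A$ and $y_B\in I^p_B$, so the interval $[L,U]$ of~\eqref{mc} meets $I^p_S$. Hence $[L,U]$ meets $I_S$, and we choose $y_S$ in the intersection. The resulting point is feasible for the RMC, and $y_p\in I^p_p$ for all $p\in\bar E$.
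\end{proof}

We can now prove the first of our two main results.

\begin{theorem}\label{upper}
Let $G$ have rank at most $r$, and let $\B$ have symmetry index $\kappa$.
\begin{itemize}
\item[(i)] Suppose that $\kappa=0$ and that each $x_p$, $p\in\bar E$, takes at most $N$ values at the vertices of $\B$. Then an LP relaxation of size $O(d^2r^3N^{\lceil\log_2r\rceil+2})$ implies all RMCs. In particular, the size is $d^2r^{O(\log r)}$ if $\B$ has a bounded number of distinct intervals.
\item[(ii)] For every box and every $\epsilon\in(0,\frac12]$, an LP relaxation of size $d^2r^{O((\kappa+1)\log(r/\epsilon))}$ implies all RMCs up to $\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
For~(i), apply Propositions~\ref{size} and~\ref{glue} with $\tau=0$. Every value of $x_{p^+}$ is a value of $x_p$, and with $j$ distinct intervals we may take $N=(r+1)^j$.

For~(ii), put $\rho=\epsilon/(4r^2)$ and enlarge $\B$ to a box $\B'$ as follows. Keep $l_v$ if $l_v\le0$. Replace it by zero if $0<l_v<\rho$. Otherwise, round it down to an integer power of $1-\rho$. Each bound moves by at most $\rho$, and $\kappa$ is unchanged. The exponents of these powers are at most $1+\rho^{-1}\ln(1/\rho)$, so Proposition~\ref{size} applies to $\B'$ with $N=(r/\epsilon)^{O(1)}$.

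Let $Q$ be the history relaxation of $\B'$ with $\tau=\epsilon/4$. It contains $\S_G$ and has the stated size. Given $z\in Q$ and a recursive sequence, Proposition~\ref{glue} provides a point $y'$ of the RMC over $\B'$ that is within $\epsilon/2$ of $z$. We turn it into a point $y$ of the RMC over $\B$. Let $y_v$ be the point of $[l_v,1]$ nearest to $y'_v$. For $S$ with partition $\{A,B\}$, let $y_S$ be the point nearest to $y'_S$ in the interval $[L,U]$ determined by $y_A,y_B$ and $\B$.

Put $\Delta_S=|y_S-y'_S|$. The lower bounds of $x_A$ over $\B$ and $\B'$ differ by at most $|A|\rho$, and likewise for $B$. All bounds and variables lie in $[-1,1]$. Hence each of the four expressions in~\eqref{mc} differs from its counterpart for $y'$ and $\B'$ by at most $\Delta_A+\Delta_B+2r\rho$. This gives
$$\Delta_v\le\rho,\qquad \Delta_S\le\Delta_A+\Delta_B+2r\rho .$$
By induction, $\Delta_S\le|S|\rho+2r\rho(|S|-1)\le2r^2\rho=\epsilon/2$.
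\end{proof}

\subsection{Recursive McCormick relaxations versus small linear programs}

For even $n\ge4$, let $G_n$ be the hypergraph on an $n$-element set $V$ whose edges are all pairs and $V$ itself. For a perfect matching $M$ of $V$ and a set $T\subseteq V$ of odd cardinality, let $\nu(M,T)$ be the number of pairs in $M$ with exactly one node in $T$. We use two known facts.
\begin{itemize}
\item[(F1)] Let $Q$ be an LP relaxation of size $s$. If the affine functions $\phi_i$ are nonnegative on $Q$ and the points $z^j$ lie in $Q$, then the matrix $(\phi_i(z^j))$ has nonnegative rank at most $s+1$. This follows from Farkas' lemma, as in~\cite{yann}.
\item[(F2)] The matrix $(\nu(M,T)-\frac12)_{M,T}$ has nonnegative rank $2^{\Omega(n)}$. This is due to Braun and Pokutta~\cite[Theorems 2.8 and 3.1]{bp}, who strengthened the theorem of Rothvoss~\cite{roth} on the matching polytope.
\end{itemize}

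\begin{theorem}\label{lower}
There is a constant $C$ with the following property. Let $n\ge C$ be even, and suppose that $l_v\le-1+\frac1{3n}$ for every node $v$ of $G_n$. Let $Q$ be an LP relaxation of $\S_{G_n}$ of size less than $2^{n/C}$. Then, for some perfect matching $M$, the maximum of
\begin{equation}\label{obj}
\sum_{e\in M}z_e-z_V
\end{equation}
over $Q$ exceeds its maximum over $\S_{G_n}$ by more than $\frac13$, although an RMC gives the latter maximum exactly. In particular, $Q$ does not imply all RMCs up to $\frac1{3n}$.
\end{theorem}

\begin{proof}
Let $M=\{e_1,\dots,e_{n/2}\}$ and $S_j=e_1\cup\dots\cup e_j$. Consider the RMC that partitions $S_j$ into $S_{j-1}$ and $e_j$ for $j\ge2$. Summing its inequalities $y_{S_j}\ge y_{S_{j-1}}+y_{e_j}-1$ bounds~\eqref{obj} by $n/2-1$. This value is attained when all variables equal one, so the RMC is sharp.

Suppose that $Q$ has size $s$ and that its bound on~\eqref{obj} is at most $n/2-1+\frac13$ for every $M$. Then
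$$\phi_M(z)=\sum_{e\in M}(1-z_e)-(1-z_V)+\tfrac13$$
is nonnegative on $Q$. Put $\lambda=1-\frac1{3n}$. For odd $T$, let $z^T\in\S_{G_n}$ come from the point equal to $-\lambda$ on $T$ and to $1$ elsewhere. Write $k=|T|$ and $\nu=\nu(M,T)$. Exactly $(k-\nu)/2$ pairs of $M$ lie inside $T$, and $z^T_V=-\lambda^k$. Therefore
$$\phi_M(z^T)=(1+\lambda)\nu+(1-\lambda^2)\frac{k-\nu}2-(1+\lambda^k)+\frac13=\theta\nu-b_T,$$
where
$$\theta=\frac{(1+\lambda)^2}2\le2,\qquad b_T=1+\lambda^k-\frac{(1-\lambda^2)k}2-\frac13\ \ge\ 1+\frac23-\frac13-\frac13=1 .$$
It follows that
$$\nu(M,T)-\frac12=\frac{\phi_M(z^T)}{\theta}+\Big(\frac{b_T}\theta-\frac12\Big).$$
The last term is nonnegative and depends only on $T$. By~(F1), the matrix on the left has nonnegative rank at most $s+2$, and~(F2) gives $s\ge2^{\Omega(n)}$. The final assertion holds because~\eqref{obj} has at most $n$ nonzero coefficients, each equal to $\pm1$.
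\end{proof}

\begin{remark}
A recent preprint~\cite{oai} proves that the matrix in~(F2) has positive semidefinite rank $2^{\Omega(n)}$. The analogue of~(F1) holds for semidefinite relaxations, with size measured by the order of the matrix~\cite{gpt}. Given that preprint, the same proof therefore extends Theorem~\ref{lower} to all semidefinite relaxations. No other statement in this paper depends on~\cite{oai}.
\end{remark}

The two theorems together give a characterization that is valid for each individual box.

\begin{corollary}\label{cor}
Let $\B$ be a box of dimension at least two with symmetry index $\kappa$. Let $r\ge2$ and $0<\epsilon\le1/r$. Define $\sigma$ as the least number such that every hypergraph of rank at most $r$ on a subset of the coordinates has an LP relaxation of size at most $\sigma d^2$ that implies all RMCs up to $\epsilon$. Then, for an absolute constant $C'$,
$$\frac{\min\{r,\kappa\}}{C'}-C'\ \le\ \log\sigma\ \le\ C'\min\big\{r,\ (\kappa+1)\log r\,\log(r/\epsilon)\big\}.$$
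\end{corollary}

\begin{proof}
Deleting coordinates does not increase $\kappa$. So the upper bound follows from Theorem~\ref{upper}(ii) and the RLT relaxation of size $2^rd$. For the lower bound, let $n$ be the largest even integer with $3n\le\min\{r,\kappa\}$. If $n<\max\{C,4\}$, the assertion is trivial for large $C'$. Otherwise, at least $n$ coordinates satisfy $l_v\le-1+\frac1{3n}$, and $\epsilon\le\frac1{3n}$. Apply Theorem~\ref{lower} to these coordinates, noting that $d\le n^2$ for $G_n$.
\end{proof}

\subsection{Strengthened recursions versus small linear programs}

Theorem~\ref{upper}(i) covers all cubes $[l,1]^V$ with $l\ge0$. One might expect it to extend to stronger recursive relaxations. This fails both for exact envelopes of longer products and for one round of the RLT.

\begin{proposition}\label{strong}
An LP relaxation $Q$ of $\S_{G_n}$ has size $2^{\Omega(n)}$ in each of the following cases.
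\begin{itemize}
\item[(i)] We have $\B=[l,1]^V$ with $0<l<1$. For every perfect matching $M$, the set $Q$ satisfies all inequalities valid for the convex hull of $z_V=\prod_{e\in M}z_e$ over $[l^2,1]^M$.
\item[(ii)] We have $\B=[0,1]^V$. For every RMC, $Q$ is contained in the projection of the system obtained by multiplying its inequalities by each $y_v$ and each $1-y_v$, and replacing every product $y_Sy_v$ by $y_{S\cup\{v\}}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) For $j\in\{0,\dots,n/2-1\}$, let
$$\phi_{M,j}(z)=z_V-l^{2j}\Big(1+j(1-l^2)-\sum_{e\in M}(1-z_e)\Big).$$
At a vertex of $[l^2,1]^M$ with $i$ coordinates equal to $l^2$, this equals $l^{2i}-l^{2j}(1-(i-j)(1-l^2))$. It is nonnegative because the sequence $l^{2i}$ is convex in $i$. Hence $\phi_{M,j}\ge0$ on $Q$.

Let $|T|=2j+1$, and let $z^T$ come from the point equal to $l$ on $T$ and to $1$ elsewhere. Counting pairs as in Theorem~\ref{lower} gives
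$$\phi_{M,j}(z^T)=\tfrac12\,l^{2j}(1-l)^2\,\big(\nu(M,T)-1\big).$$
If $Q$ has size $s$, applying~(F1) for each $j$ shows that the matrix in~(F2) has nonnegative rank at most $\frac n2(s+1)+1$.

(ii) Let $A\subseteq V$. Number the nodes so that $A=\{1,\dots,k\}$, put $S_i=\{1,\dots,i\}$ and $y_{S_0}=1$, and consider the RMC that partitions $S_i$ into $S_{i-1}$ and $\{i\}$. It implies $y_{S_{i-1}}\ge1-\sum_{j<i}(1-y_j)$. Multiplication by $1-y_i$ gives
$$y_{S_{i-1}}-y_{S_i}\ge(1-y_i)-\sum_{j<i}(1-y_i-y_j+y_{ij}).$$
Summing over $i\le k$ and using $y_A\ge0$, we see that
$$1-\sum_{i\in A}(1-z_i)+\sum_{\{i,j\}\subseteq A}(1-z_i-z_j+z_{ij})\ge0$$
holds on $Q$. At the binary point whose set of zeros is $T$, the left-hand side is $1$ if $A\cap T=\emptyset$ and $0$ if $|A\cap T|=1$. Every nonnegative matrix indexed by all $A,T\subseteq V$ with this pattern has nonnegative rank at least $1.5^n$, by the argument of Kaibel and Weltge~\cite{kaw}. Now apply~(F1).
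\end{proof}

\begin{remark}
Our bounds leave two questions open. We do not know whether the factor $r^{O(\log r)}$ can be replaced by a polynomial. We also do not know whether the error $\epsilon$ in Theorem~\ref{upper}(ii) can be removed at subexponential cost, for instance over $[-1,2]^n$ or over a positive box with generic bounds.
\end{remark}

Finally, the history relaxation can be strictly stronger than every RMC.

\begin{example}
Return to Example~\ref{ex1}, where the best RMC gives $\frac{13}4$. With a single edge, $\HR_0$ is the convex hull of the multilinear set. Indeed, each $\omega_c$ summarizes a distribution on vertices, and~\eqref{h2} and~\eqref{h3} make each $z_v$ the mean of $x_v$ under the mixture of these distributions. At a vertex with $i$ coordinates equal to $2$, the product is $2^i\ge2i$. Hence $z_{123}\ge2(z_1+z_2+z_3-3)$ holds on $\HR_0$, which gives the lower bound $\frac72$ at the given point.
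\end{example}

\end{document}
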